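# A Short Analysis of the Greedy Policy for Stochastic Multi-round Submodular Optimization with Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stochastic Budgeted Multi-round Submodular Maximization (SBMSm), one budget pays for the items adaptively selected in several independent rounds. Auletta, Ferraioli and Vinci proved that a polynomial-time greedy policy, which splits the budget before making any observation, is $\frac12(1-1/e-\epsilon)$-approximate. We give a short, self-contained proof of this theorem, with the same policy, hypotheses and parameters. The optimum is bounded by a weighted sum of greedy increments, with weights in $[0,1]$ whose total is at most the budget. Taking the largest increments, as the policy does, is at least as good as any such sum. The proof needs no randomized budgets, no rounding, and no separate analysis for exact and sampled increments. A few more lines raise the factor from about $0.316$ to $(2-\sqrt2)(1-1/e)-\epsilon/2\approx0.370$, and recover the bound of $2$ on the budget-adaptivity gap.

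**Keywords:** Adaptive Submodularity; Greedy Algorithms; Budget Allocation.

## 1 Introduction

Suppose that an advertiser runs several viral campaigns on a social network, one after the other, and can pay for $B$ seeds in total. After seeing the cascade started by a seed, she may buy another seed or save the money for later campaigns. The same choice arises in stochastic probing when a stock of unreliable sensors must last for many periods. It is much easier to decide at the outset how much each period receives, and one would like to know how much value this costs.

Auletta, Ferraioli and Vinci [1] formalized the question as the SBMSm problem. Their main result [1, Theorem 2] says that a greedy split of the budget, followed by adaptive greedy selection in each round, obtains a fraction $\frac12(1-1/e-\epsilon)$ of the fully adaptive optimum. The purpose of this work is to prove that result more simply.

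**Related Works.** The factor $1-1/e$ for greedy submodular maximization is due to Nemhauser, Wolsey and Fisher [9]. Golovin and Krause [5] extended it to adaptive policies in a single round. The multi-round theorem assumes a stronger form of their adaptive submodularity, close in spirit to the notions of Fujii and Kashima [4] and of Tang and Yuan [10].

The only proof of the multi-round theorem that we know is the original one, which has four stages.

1. A policy that selects $d$ items on average is compared with a lottery between the budgets $\lfloor d\rfloor$ and $\lceil d\rceil$. This is done by cutting its run into blocks of independent random lengths [1, Lemma 1 and Appendix D.1].
2. The fractional budgets are rounded by repeated transfers between pairs of rounds [1, Lemma 2].
3. The single-round greedy bound is applied, and an exchange argument shows that the greedy split is the best one [1, Lemmas 3 and 4].
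4. The third stage is redone for sampled increments, keeping track of failure events [1, Lemmas 5 and 6].

We keep from [1] the use of the optimum's expected budgets and the idea of cutting a run into blocks. Our Lemma 2 adapts the argument of [5, 9]. The optimality of marginal allocation is classical [3], as is the maximal inequality that we use for sampling [2, Section 2.5]. Controlling the error of each adaptive greedy step in expectation appears in Huang et al. [8].

**Our Contribution.** Two observations shorten the proof.

The first is that the optimum never has to be converted into an integral allocation. If it selects $d$ items on average in some round, we use blocks of the fixed length $k=\lceil d\rceil$ and give weight $d/k$ to each of the first $k$ greedy increments of that round. These weights sum to exactly $d$, so rounding $d$ up costs no budget. The random blocks and the rounding procedure disappear, and a one-line inequality replaces the exchange argument.

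The second is to measure the best increment *available* at each step of the sampled greedy run. These quantities are exactly non-increasing and satisfy the greedy recurrence without error terms. Sampling therefore enters only one lemma.

We obtain the theorem of [1] from three short lemmas (Theorem 1). The only external result used is Hoeffding's lemma. The same tools give a better factor for the same policy (Theorem 2) and the known upper bound on the budget-adaptivity gap (Theorem 3). Neither is needed for Theorem 1.

## 2 Model and Definitions

We recall the model of [1].

**Preliminary Notation.** We write $[k]:=\{1,\dots,k\}$ and $\alpha:=1-1/e$.

### 2.1 Instances and Adaptive Policies

An instance $I$ has $T\ge2$ rounds, a set $V$ of $n\ge2$ items, and an integer budget $B$ with $1\le B<nT$ (other budgets are trivial). Round $t$ has a hidden *state* $\eta_t=(\eta_t(v))_{v\in V}\in H$, drawn from a distribution $\mathcal P_t$, and an objective function $f_t:2^V\times H\to\mathbb R_{\ge0}$. States of different rounds are independent, but the coordinates of one state may be correlated. Selecting $v$ in round $t$ reveals $\eta_t(v)$. The *partial state* $\langle S\rangle$ consists of a set $S$ and the values revealed on it. Only partial states of positive probability are considered.

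A *policy* $\pi$ visits the rounds in order. Based on what it has seen, it either selects a new item or leaves the current round for good. Its sets $S_1,\dots,S_T$ must always satisfy $\sum_t|S_t|\le B$, and its value is $\sigma(\pi):=\mathbb E[\sum_tf_t(S_t,\eta_t)]$. We write $OPT$ for the largest value, and call $\pi$ *$\rho$-approximate* if $\sigma(\pi)\ge\rho\cdot OPT$. A policy is *partially adaptive* if it fixes all the sizes $|S_t|$ before making any observation. Finally, $OPT_t(k)$ is the largest expected value of $f_t$ attainable by adaptively selecting at most $k$ items in round $t$.

We use the following fact whenever we condition on a history. Suppose that a procedure, whose random choices are independent of $\eta_t$, has observed $\langle S\rangle$ in round $t$. Given its whole history, $\eta_t$ is distributed as $\mathcal P_t$ conditioned on $\langle S\rangle$. Indeed, once the random choices and the states of earlier rounds are fixed, that history occurs exactly when $\eta_t$ agrees with $\langle S\rangle$.

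### 2.2 Properties of the Objective Functions

Let $\Delta_t(v\mid\langle S\rangle):=\mathbb E[f_t(S\cup\{v\},\eta_t)-f_t(S,\eta_t)\mid\langle S\rangle]$. An instance of SBMSm satisfies the following conditions.

- **(P1) Monotonicity and polynomial boundedness.** Every increment $f_t(S\cup\{v\},\eta)-f_t(S,\eta)$ lies in $[0,\Lambda]$, and $\mathbb E[f_t(\{v\},\eta_t)]\ge\lambda>0$ for some $t$ and $v$. Both $\Lambda$ and $1/\lambda$ are polynomially bounded in the size of $I$.
- **(P2) Adaptive submodularity.** If $\langle S'\rangle$ extends $\langle S\rangle$, then $\Delta_t(v\mid\langle S'\rangle)\le\Delta_t(v\mid\langle S\rangle)$ for every $v$.
- **(P3)** For every $k\ge1$ and every partial state $\langle S\rangle$, adaptively adding at most $k$ items to $S$ increases $f_t$ by at most $OPT_t(k)$, in expectation conditioned on $\langle S\rangle$.

Together, (P2) and (P3) form the *strong adaptive submodularity* of [1]. The parameters $n$ and $T$ are polynomial in the size of $I$. In polynomial time one can evaluate $f_t$, and draw a state from $\mathcal P_t$ conditioned on a partial state.

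As in the proofs of [1], we take $f_t(\emptyset,\cdot)=0$. Remark 2 removes this convention from Theorem 1.

## 3 Partially Adaptive Approximation Algorithm

We first describe the policy of [1]. We then prove the theorem, followed by the three lemmas it uses.

### 3.1 Estimating Objective Functions

Given $\delta,\xi>0$, the policy estimates increments by averaging fresh independent samples. The two sample sizes $q$ and $q'$ are the least positive integers such that

$$q\ge\frac{2\Lambda^2}{\delta^2}\ln\frac{2n}{\xi},\qquad q'\ge\frac{\Lambda^2}{2\delta^2}\ln\frac{2Tn}{\xi}.\tag{1}$$

One standard inequality controls all the estimates.

**Proposition 1.** *Let each of $Z_1,\dots,Z_m$ be an average of $s$ independent random variables with values in $[0,\Lambda]$. The $Z_j$ may depend on one another. Then $\mathbb E[\max_j(Z_j-\mathbb EZ_j)]$ and $\mathbb E[\max_j(\mathbb EZ_j-Z_j)]$ are both at most $\Lambda\sqrt{\ln m/(2s)}$.*

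*Proof.* Hoeffding's lemma [7] states that $\mathbb E[e^{\theta(X-\mathbb EX)}]\le e^{\theta^2\Lambda^2/8}$ for every real $\theta$, if $X$ has values in $[0,\Lambda]$. Let $\mu$ be either of the two expectations. Apply Jensen's inequality and bound the maximum of the exponentials by their sum. This gives $e^{\theta\mu}\le m\,e^{\theta^2\Lambda^2/(8s)}$ for all $\theta>0$. Take logarithms and optimize over $\theta$. ∎

### 3.2 Single-Round Adaptive Policy

The policy $\mathsf{SingleGr}(t,b)$ starts from $S=\emptyset$ and makes $b$ steps in round $t$. At each step it estimates $\Delta_t(v\mid\langle S\rangle)$ from $q$ samples for each $v\notin S$, and selects an item with the largest estimate.

Let $S_{t,i}$ be the random set selected in the first $i$ steps. For $i\in[n]$, define

$$\Delta_{t,i}:=\mathbb E\big[f_t(S_{t,i},\eta_t)-f_t(S_{t,i-1},\eta_t)\big],\qquad M_{t,i}:=\mathbb E\Big[\max_{v\in V}\Delta_t(v\mid\langle S_{t,i-1}\rangle)\Big],$$

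where the expectations include the sampling. Thus $\Delta_{t,i}$ is the increment obtained at step $i$, and $M_{t,i}$ is the best increment available at that step. By definition and by (P2), respectively,

$$\Delta_{t,i}\le M_{t,i}\qquad\text{and}\qquad M_{t,1}\ge M_{t,2}\ge\dots\ge M_{t,n}.\tag{2}$$

### 3.3 Budget Allocation and Multi-Round Policy

Consider a non-negative table $(a_{t,i})_{t\in[T],i\in[n]}$ with non-increasing rows. Its *greedy allocation* $\vec b=(b_1,\dots,b_T)$ is built from $\vec b=0$ in $B$ steps. Each step increases by one a coordinate $b_t<n$ for which $a_{t,b_t+1}$ is largest. We call weights $(x_{t,i})$ *feasible* if they lie in $[0,1]$ and sum to at most $B$.

**Proposition 2.** *For all feasible weights, $\sum_{t,i}x_{t,i}a_{t,i}\le\sum_t\sum_{i\le b_t}a_{t,i}$.*

*Proof.* Since the rows are non-increasing, the allocation takes $B$ largest entries of the table. If $\tau\ge0$ is the last one taken, then $\sum_{t,i}x_{t,i}a_{t,i}\le B\tau+\sum_{t,i}\max\{a_{t,i}-\tau,0\}$, which is the sum of the entries taken. ∎

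The algorithm $\mathsf{BudgetGr}$ computes an estimate $\tilde\Delta_{t,i}$ of each $\Delta_{t,i}$. It does so separately for each pair $(t,i)$, by averaging the $i$-th increment over $q'$ simulated runs of $\mathsf{SingleGr}(t,n)$. It returns the greedy allocation $\vec b$ of the table

$$\overline\Delta_{t,i}:=\min_{j\le i}\tilde\Delta_{t,j}.$$

The policy $\mathsf{MultiGr}_{\delta,\xi}$ computes $\vec b$ and then runs $\mathsf{SingleGr}(t,b_t)$ in each round $t$. The simulations are independent of the actual run, so its value is

$$GR:=\mathbb E\Big[\sum_t\sum_{i\le b_t}\Delta_{t,i}\Big].$$

### 3.4 Approximation Factor and Time-Complexity

**Theorem 1** ([1, Theorem 2])**.** *Let $I$ be an instance of SBMSm, let $\epsilon>0$, and fix a constant $0<c\le1$. For $\delta=\xi=\frac{\lambda c\epsilon}{B(4+3\Lambda)}$, the policy $\mathsf{MultiGr}_{\delta,\xi}$ is $\frac12(1-1/e-\epsilon)$-approximate. Its running time is polynomial in the size of $I$ and in $1/\epsilon$.*

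*Proof.* The policy runs $\mathsf{SingleGr}$ at most $nTq'+T$ times, and each run draws $O(n^2q)$ samples. By (P1) and (1), both $q$ and $q'$ are polynomial in the size of $I$ and in $1/\epsilon$. This gives the running time.

For the approximation factor we may assume $\epsilon<1$. By (P1) we have $\lambda\le\Lambda$ and $\lambda\le OPT$, so

$$\xi\le1\qquad\text{and}\qquad 2B\delta\le\frac\epsilon2\,OPT.\tag{3}$$

Fix an optimal policy. Let $W_t$ be its expected value in round $t$, and let $d_t$ be the expected number of items it selects there. Then $\sum_tW_t=OPT$ and $\sum_td_t\le B$, and $W_t=0$ whenever $d_t=0$. Put $k_t:=\lceil d_t\rceil\le n$ and

$$x_{t,i}:=\begin{cases}d_t/k_t&\text{if }1\le i\le k_t,\\0&\text{otherwise.}\end{cases}$$

These weights lie in $[0,1]$ and row $t$ sums to $d_t$, so they are feasible. Lemmas 1, 2 and 3 below give, in this order,

$$\frac\alpha2\,OPT\ \le\sum_{t:\,d_t>0}\frac{d_t}{k_t}\,\alpha\,OPT_t(k_t)\ \le\ \sum_{t,i}x_{t,i}M_{t,i}\ \le\ GR+2B\delta.$$

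By (3), $GR\ge\frac12(\alpha-\epsilon)\,OPT$. ∎

### 3.5 Technical Lemmas

**Lemma 1.** *For every integer $k$ with $1\le k\le\lceil d_t\rceil$, we have $W_t\le\frac{2d_t}{k}\,OPT_t(k)$.*

*Proof.* Let $N$ be the number of items that the optimal policy selects in round $t$. Cut them, in order of selection, into blocks of length $k$, the last of which may be shorter.

Block $j\ge0$ is non-empty exactly when $N>jk$. This event is determined by the history before the block's first observation. Given such a history, (P3) bounds the expected increment of the block by $OPT_t(k)$. Hence

$$W_t\le\sum_{j\ge0}\mathbb P[N>jk]\cdot OPT_t(k)=\mathbb E\big[\lceil N/k\rceil\big]\cdot OPT_t(k)\le\frac{d_t+k-1}{k}\,OPT_t(k).$$

The claim follows because $k-1<d_t$. ∎

**Lemma 2.** *For every $k\in[n]$, we have $\alpha\,OPT_t(k)\le\sum_{i\le k}M_{t,i}$.*

*Proof.* Fix $i\in[k]$. First select $S:=S_{t,i-1}$. Then run, on the same state, a policy attaining $OPT_t(k)$ that ignores the earlier observations.

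When this second policy adds an item $u$, the combined observations form a partial state $\langle S'\rangle$ extending $\langle S\rangle$. The conditional expected increment is $\Delta_t(u\mid\langle S'\rangle)$, which is at most $\max_v\Delta_t(v\mid\langle S\rangle)$ by (P2). So its at most $k$ additions gain at most $kM_{t,i}$ in expectation.

By monotonicity, the union of the two selections has expected value at least $OPT_t(k)$. By (2), $S$ alone has expected value at most $\sum_{j<i}M_{t,j}$. Therefore

$$OPT_t(k)\le\sum_{j<i}M_{t,j}+kM_{t,i}.$$

With $r_i:=OPT_t(k)-\sum_{j\le i}M_{t,j}$, this reads $r_i\le(1-1/k)\,r_{i-1}$. Thus $r_k\le(1-1/k)^k\,r_0\le OPT_t(k)/e$. ∎

With exact increments, the next lemma would be Proposition 2 applied to the table $(M_{t,i})$. Its proof only has to account for sampling.

**Lemma 3.** *If $\xi\le1$, then $\sum_{t,i}x_{t,i}M_{t,i}\le GR+2B\delta$ for all non-random feasible weights.*

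*Proof.* Put $\beta_m:=\Lambda\sqrt{\ln m/(2q')}$. We apply Proposition 1 three times.

*Choice of an item.* Condition on the first $i-1$ steps of $\mathsf{SingleGr}$ in round $t$. For an unselected item $v$, write $\Delta(v)$ for its conditional expected increment and $\tilde\Delta(v)$ for its estimate. Let $\hat v$ be the item chosen next, and let $v^*$ be an unselected item maximizing $\Delta$. Selected items have increment zero, so $v^*$ is a maximizer over all of $V$. By (1), $\Lambda\sqrt{\ln n/(2q)}\le\delta/2$, and therefore

$$\mathbb E[\Delta(\hat v)]\ge\mathbb E[\tilde\Delta(\hat v)]-\frac\delta2\ge\mathbb E[\tilde\Delta(v^*)]-\frac\delta2=\Delta(v^*)-\frac\delta2.$$

Averaging over the first $i-1$ steps gives $\Delta_{t,i}\ge M_{t,i}-\delta/2$.

*Entries of the table.* We have $\overline\Delta_{t,i}\ge\min_{j\le i}\Delta_{t,j}-\max_{j\le n}(\Delta_{t,j}-\tilde\Delta_{t,j})$. By the previous bound and (2), the minimum is at least $M_{t,i}-\delta/2$. Hence

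$$M_{t,i}\le\mathbb E[\overline\Delta_{t,i}]+\frac\delta2+\beta_n.\tag{4}$$

*Choice of the allocation.* There are at most $T^B$ possible allocations $\vec b'$. For each fixed one, $\frac1B\sum_t\sum_{i\le b'_t}\tilde\Delta_{t,i}$ is an average of $Bq'$ independent samples, with mean $\frac1B\sum_t\sum_{i\le b'_t}\Delta_{t,i}$. Using Proposition 2, the inequality $\overline\Delta_{t,i}\le\tilde\Delta_{t,i}$, and then Proposition 1, we get

$$\sum_{t,i}x_{t,i}\,\mathbb E[\overline\Delta_{t,i}]\le\mathbb E\Big[\sum_t\sum_{i\le b_t}\tilde\Delta_{t,i}\Big]\le GR+B\Lambda\sqrt{\frac{\ln(T^B)}{2Bq'}}=GR+B\beta_T.\tag{5}$$

By (4) and (5), $\sum_{t,i}x_{t,i}M_{t,i}\le GR+B(\delta/2+\beta_n+\beta_T)$. Finally, (1) gives $\beta_n^2+\beta_T^2\le\delta^2$, so $\beta_n+\beta_T\le\sqrt2\,\delta<\frac32\delta$. ∎

This completes the proof of Theorem 1.

**Remark 1.** The computation in [1, Appendix D.2] bounds the sampling loss by $c\epsilon\cdot OPT$, whereas the stated factor leaves room for $\frac\epsilon2\,OPT$. As printed, it therefore covers $c\le1/2$. Lemma 3 gives the whole stated range $c\le1$.

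**Remark 2.** Theorem 1 also holds when $z_t:=\mathbb E[f_t(\emptyset,\eta_t)]$ is positive. The three proofs apply with $W_t-z_t$ on the left of Lemma 1, with $OPT_t(k)-z_t$ in place of $OPT_t(k)$ in Lemma 2, and with $GR-\sum_tz_t$ in place of $GR$ in Lemma 3. Here $GR$ still denotes the value of the policy. The right end of the final chain gains the term $(\frac32\alpha-1)\sum_tz_t\le0$, so the conclusion stands whenever $\xi\le1$. If $\xi>1$, then $3B\Lambda<\epsilon\lambda$, and every policy has value at least $\sum_tz_t\ge OPT-B\Lambda\ge(1-\epsilon/3)\,OPT$.

### 3.6 A Better Factor for the Same Policy

Lemma 3 accepts any feasible weights. We obtain better ones by averaging over the position of the first cut, as in the shifting technique of Hochbaum and Maass [6].

**Theorem 2.** *With the parameters of Theorem 1, $\mathsf{MultiGr}_{\delta,\xi}$ is $\big((2-\sqrt2)(1-1/e)-\epsilon/2\big)$-approximate.*

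*Proof.* Again we may assume $\epsilon<1$. Set $M_{t,i}:=0$ for $i>n$. Since $OPT_t(k)=OPT_t(n)$ for $k>n$, Lemma 2 now holds for every $k\ge0$.

Fix a round with $d:=d_t>0$, define $N$ as in Lemma 1, and put $k:=\lceil\sqrt2\,d\rceil$. For $r\in\{0,\dots,k-1\}$, let the first block have length $r$ and all later blocks have length $k$. The argument of Lemma 1 gives

$$W_t\le OPT_t(r)+\sum_{j\ge0}\mathbb P[N>r+jk]\cdot OPT_t(k).$$

Average over $r$, using $\sum_{m\ge0}\mathbb P[N>m]=d$, and apply Lemma 2:

$$\alpha W_t\le\frac\alpha k\Big(\sum_{r=0}^{k-1}OPT_t(r)+d\cdot OPT_t(k)\Big)\le\sum_{i=1}^k\frac{k-i+d}{k}\,M_{t,i}.$$

Let $\gamma:=1+1/\sqrt2$. Each coefficient on the right is at most $1+d/k\le\gamma$, and the coefficients sum to $(k-1)/2+d\le\gamma d$. Dividing them by $\gamma$ in every round, and discarding those with $i>n$, yields feasible weights. Lemma 3 and (3) give $\frac\alpha\gamma\,OPT\le GR+\frac\epsilon2\,OPT$, and $1/\gamma=2-\sqrt2$. ∎

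## 4 Budget-adaptivity Gap

The *budget-adaptivity gap* is the supremum, over all instances, of the ratio between $OPT$ and the best value of a partially adaptive policy. In [1], the random blocks and the rounding procedure also serve to bound this gap. They can be avoided here as well.

**Theorem 3** ([1, Theorem 3])**.** *The budget-adaptivity gap of SBMSm does not exceed $2$.*

*Proof.* Let $a_{t,i}:=W_t/(2d_t)$ for $1\le i\le k_t$, and $a_{t,i}:=0$ otherwise. By Lemma 1 and the monotonicity of $OPT_t$, we have $\sum_{i\le b}a_{t,i}\le OPT_t(b)$ for all $0\le b\le n$.

Let $\vec b$ be the greedy allocation of this table, and take the weights from the proof of Theorem 1. Proposition 2 gives

$$\frac12\,OPT=\sum_{t,i}x_{t,i}a_{t,i}\le\sum_t\sum_{i\le b_t}a_{t,i}\le\sum_tOPT_t(b_t).$$

The last sum is the value of a partially adaptive policy. ∎

## 5 Conclusions

The guarantee of the greedy multi-round policy follows from a count of fixed-length blocks, the usual greedy recurrence, and the fact that the $B$ largest entries of a table dominate every feasible weighted sum. Changing the weights improves the factor to about $0.370$ without changing the policy.

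We do not know whether this factor is tight for $\mathsf{MultiGr}$. It would also be interesting to know whether shifted blocks can bring the budget-adaptivity gap below $2$. The proof of Theorem 2 does not settle this, because it relies on the monotonicity of $M_{t,i}$ in $i$, and we have no such property for the increments of $OPT_t$.
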